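# Exact structure recovery for sparse additive models via smooth backfitting

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wu & Stefanski (2015) classify the components of an additive model by polynomial degree, up to a degree $M$, by minimizing a backfitting sum of squares over inverse bandwidths with a fixed total, or budget. We show that their consistency theorem can fail for dependent predictors, and prove stronger conclusions for the same scheme with the smooth backfitting criterion. We assume a fixed set of smooth nonzero components, a regular identifiable design, and sub-Gaussian errors if the number $D$ of predictors is unbounded. If some component lies beyond degree $M$, suitable budgets give exact zeros and the correct structure, even when $D$ grows exponentially in a power of the sample size $n$. Under a further design condition this holds at every coordinatewise minimizer of the nonconvex criterion. The range of budgets is sharp in order, and for normal errors and independent, identically distributed noise predictors we find the critical constant. A data-driven budget needs no component beyond degree $M$ and succeeds whenever $\log D=o(n)$.

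**Keywords:** Bandwidth selection; Coordinate descent; High-dimensional model; Local polynomial; Phase transition; Smooth backfitting; Variable selection.

## 1. Introduction

An additive model is easier to estimate and interpret once it is known which components vanish and which are polynomials. Zhang et al. (2011) and Huang et al. (2012) separated linear from nonlinear components by penalization. High-dimensional versions are due to Lian et al. (2014, 2015) and Li et al. (2019). For a fixed number of nonzero components of smoothness $r$, Lian et al. (2014) allow the logarithm of the dimension to be of order $n^{r/(2r+1)}$. Wahl (2014) treats variable selection alone by a search over subsets, and allows growing sparsity and weak signals.

Another line of work, begun by Stefanski et al. (2014) and continued by White et al. (2017), selects variables by constraining a sum of inverse bandwidths. Exact zeros for kernel weights have been proved in related settings: by Ruan et al. (2021) and Jordan et al. (2021) for kernel feature selection, and by Manage et al. (2026) for Nadaraya–Watson regression with an adaptive penalty built from pilot estimates.

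The work closest to ours is that of Wu & Stefanski (2015). Let $(Y_i,X_i)$ $(i=1,\dots,n)$ be a random sample from
$$Y=\alpha+\sum_{d=1}^D m_d(X_d)+\varepsilon,\qquad X\in[0,1]^D,\qquad E\{m_d(X_d)\}=0.\tag{1}$$
For $k=0,\dots,M$, they backfit local polynomials of degree $k$ and minimize the residual sum of squares over inverse bandwidths summing to $\tau_k$. A zero inverse bandwidth indicates a polynomial of degree at most $k$. Their Theorem 1 asserts consistency for fixed $D$ when $\tau_k\to\infty$ and $\tau_k^{2k+3}/n\to0$. They point out that their argument gives convergence to zero rather than exact zeros, and they leave diverging $D$ open.

We first give a two-predictor example in which that method fails with probability tending to one for every sequence of budgets in this range. We therefore change the criterion to the sum of squares minimized by the smooth backfitting estimator of Mammen et al. (1999), keeping the constraint and the order of the steps. For fixed smooth nonzero components, and under the kernel, design and error conditions in the Appendix, we obtain three results.

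1. If some component lies beyond degree $M$, the zeros are exact and correctly placed throughout the range above, provided that $\tau_0^3\log D/n$ stays below a constant. With an upper bound on the dependence among predictors, this also holds for all coordinatewise minimizers.
2. The condition $\tau_k^{2k+3}=o(n)$ cannot be relaxed to $O(n)$. For normal errors and independent, identically distributed noise predictors, variable selection has a zero–one transition at an explicit value of $\tau_0^3\log D/n$.
3. A data-driven budget recovers the structure whenever $\log D=o(n)$, including when all components are polynomials of degree at most $M$.

No screening step, pilot estimator or irrepresentable condition is needed.

## 2. Smooth backfitting algorithm

For a kernel $K$ and an inverse bandwidth $t\ge0$, let
$$K_t(x,u)=\frac{K\{t(u-x)\}}{\int_0^1K\{t(u-y)\}\,dy},\qquad x,u\in[0,1].$$
This is a density in $x$, and it is uniform when $t=0$. A *local polynomial* of degree $k$ is a function $a(x,u)=\sum_{j=0}^k\beta_j(x)u^j$ with square-integrable coefficients. Thus $a(x,\cdot)$ is the polynomial used near $x$.

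Given a set $T$ of predictors and a finite-dimensional space $\mathscr Z$ of parametric terms containing the constants, define
$$R_k(\lambda)=\inf\ \frac1n\sum_{i=1}^n\int\Big\{Y_i-z(X_i)-\sum_{d\in T}a_d(x_d,X_{id})\Big\}^2\prod_{d\in T}K_{\lambda_d}(x_d,X_{id})\,dx_d.\tag{2}$$
The infimum is over $z\in\mathscr Z$ and local polynomials $a_d$ of degree $k$. This form of criterion is due to Mammen et al. (1999). Huang & Chen (2008) studied its univariate version, and Mammen & Park (2005) studied bandwidth choice for estimation by smooth backfitting.

With $\bar a_d(u)=\int a_d(x,u)K_{\lambda_d}(x,u)\,dx$, the quantity minimized in (2) equals
$$\frac1n\sum_i\Big\{Y_i-z(X_i)-\sum_{d}\bar a_d(X_{id})\Big\}^2+\sum_d\frac1n\sum_i\int\{a_d(x,X_{id})-\bar a_d(X_{id})\}^2K_{\lambda_d}(x,X_{id})\,dx.\tag{3}$$
The algorithm minimizes this over one block at a time. The update of $z$ is least squares, and the update of $a_d(x,\cdot)$ is a local polynomial fit at $x$ to the partial residuals. When $\lambda_d=0$, the fitted component $\bar a_d$ is a polynomial of degree at most $k$.

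## 3. Selection via inverse bandwidths

### 3·1. *Variable and degree selection*

Write $|\lambda|=\sum_d\lambda_d$. Using the constraint of Wu & Stefanski (2015), we solve
$$\min R_k(\lambda)\quad\text{subject to}\quad\lambda_d\ge0\ (d\in T),\qquad|\lambda|=\tau_k.\tag{4}$$

### 3·2. *Coordinate descent*

The coordinate descent algorithm of Wu & Stefanski (2015, § 3·2) updates a coordinate with $\lambda_d<\tau_k$ as follows. It sets that coordinate to $\gamma$, multiplies the others by $(\tau_k-\gamma)/(\tau_k-\lambda_d)$, and optimizes over $\gamma\in[0,\tau_k]$. We call $\lambda$ a *coordinatewise minimizer* if no such update lowers the objective. Every global minimizer has this property.

### 3·3. *Tuning*

To choose the budget from the data, take $\rho>0$ and solve
$$\min\{R_k(\lambda)+\rho|\lambda|\}\quad\text{subject to}\quad\lambda_d\ge0\ (d\in T),\qquad|\lambda|\le\rho^{-1/(2k+3)}.\tag{5}$$
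Coordinatewise minimizers of (5) are defined by treating the unused budget $\rho^{-1/(2k+3)}-|\lambda|$ as an additional coordinate.

## 4. Automatic structure recovery

Let $\mathscr B_k$ be the set of $d$ for which $m_d$ is not a polynomial of degree at most $k$. Put $\mathscr B_{-1}=\{1,\dots,D\}$ and $\mathscr A_k=\mathscr B_{k-1}\setminus\mathscr B_k$. Then $\mathscr A_0$ contains the noise predictors, and for $k\ge1$ the set $\mathscr A_k$ contains the predictors of degree exactly $k$. Start with $\hat{\mathscr B}_{-1}=\{1,\dots,D\}$.

*Step* $k+1$ $(k=0,\dots,M)$. Take $T=\hat{\mathscr B}_{k-1}$. Let $\mathscr Z$ be spanned by the constants and the polynomials of degree at most $j$ in $X_d$, for $d\in\hat{\mathscr A}_j$ and $1\le j<k$. Obtain $\hat\lambda$ from (4) or (5), and set
$$\hat{\mathscr A}_k=\{d\in T:\hat\lambda_d=0\},\qquad\hat{\mathscr B}_k=T\setminus\hat{\mathscr A}_k.$$
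Both sets are empty if $T$ is empty.

No threshold is applied to $\hat\lambda$. Exact recovery means that
$$\hat{\mathscr A}_k=\mathscr A_k\quad(k=0,\dots,M),\qquad\hat{\mathscr B}_M=\mathscr B_M.\tag{6}$$

## 5. Theoretical properties

We begin with the reason for changing the criterion. Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$, with positive leading coefficients.

**Proposition 1.** *Let $D=2$, let $X$ have density $1+\phi_1(x_1)\{\phi_1(x_2)+\phi_3(x_2)\}/10$, and let $m_1''=\phi_1$ and $m_2=\phi_1$. Take independent normal errors and the Epanechnikov kernel. Consider the local linear step of the original method of Wu & Stefanski (2015), applied to both predictors. There is $t_0>0$ such that, whenever $\tau_1\to\infty$ and $\tau_1^5/n\to0$, with probability tending to one no minimizer has $\hat\lambda_2\le t_0$. Hence for $M\ge1$ that method achieves (6) with probability tending to zero.*

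This example satisfies all the conditions of their Theorem 1, and also ours. Classical backfitting does not minimize its residual sum of squares. A fixed amount of budget given to the linear predictor can therefore reduce the squared bias by a fixed proportion, while its removal from the other predictor costs a vanishing proportion.

The remaining results concern criterion (2). In each, the nonzero components and the law of the important predictors are fixed, while $D\ge2$ may depend on $n$.

**Theorem 1.** *Assume Conditions* A1–A6 *in the Appendix and $\mathscr B_M\ne\emptyset$. There is $c_*>0$, not depending on $n$, $D$ or the budgets, with the following property. Suppose that*
$$\tau_k\to\infty,\quad\tau_k^{2k+3}/n\to0\quad(k=0,\dots,M),\qquad\tau_0^3\log D\le c_*n\ \text{ for all large }n.\tag{7}$$

(i) *With probability tending to one, global minimizers of (4) exist at each step and every choice of them yields (6).*

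(ii) *If Condition* A7 *also holds, then with probability tending to one every choice of coordinatewise minimizers yields (6).*

**Remark 1.** For a fixed design with fixed $D$, the last requirement in (7) follows from the others, Condition A7 is automatic, and four error moments suffice. Condition A6 then amounts to identifiability of additive functions, since the associated quadratic form is a compact perturbation of the identity. The assumption $\mathscr B_M\neq\emptyset$ is necessary for (4), because a positive budget must be assigned to some predictor.

To state the critical constant, let $X_d$ be a noise predictor and, given $X_d$, draw $X^*$ from $K_t(\cdot,X_d)$. Let $\kappa(t)$ be the squared maximal correlation of $X_d$ and $X^*$, and let $v_K$ be the variance of $K$. Put
$$\kappa^*=\sup_{t>0}\frac{\kappa(t)}t,\qquad\theta^*=\frac{v_K}{\sigma^2\kappa^*}\Big(\sum_{d\in\mathscr B_0}[E\{m_d'(X_d)^2\}]^{1/3}\Big)^3.$$

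**Theorem 2.** *Assume Conditions* A1–A6 *and use global minimizers of (4).*

(i) *Suppose that for some $k\le M$ both $\mathscr A_k$ and $\mathscr B_k$ are nonempty, $\liminf\tau_k^{2k+3}/n>0$, and $\tau_k^{k+2}\log\tau_k=o(n)$. Then the probability of (6) has upper limit less than one.*

(ii) *Suppose that $\varepsilon$ is normal, $\mathscr B_0\neq\emptyset$, $D\to\infty$, $\tau_0\to\infty$ and $\tau_0^3/n\to0$. Suppose also that the noise predictors have a common fixed density, and that each is pairwise independent of every other predictor. Then $0<\theta^*<\infty$ and*
$$\mathrm{pr}(\hat{\mathscr A}_0=\mathscr A_0)\to\begin{cases}1,&\limsup\tau_0^3\log D/n<\theta^*,\\0,&\liminf\tau_0^3\log D/n>\theta^*.\end{cases}$$

**Theorem 3.** *Assume Conditions* A1–A6*, $\rho\to0$ and $n\rho/\log D\to\infty$. Then both conclusions of Theorem 1 hold for (5), the second again under Condition* A7*, whether or not $\mathscr B_M$ is empty. In particular, $\rho=(\log D/n)^{1/2}$ gives exact recovery with probability tending to one whenever $\log D=o(n)$.*

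**Remark 2.** No method can weaken $\log D=o(n)$ for all fixed components at unknown positions. Suppose that $\log D\ge cn$ along a subsequence. Take independent uniform predictors, normal errors, and one linear component of variance $c\sigma^2/2$. The Kullback–Leibler divergence between any two positions of this component is $cn/2$. By Fano's inequality, the error probability is at least $1/2-o(1)$ for some position.

All proofs are in the Appendix.

## 6. Discussion

The thresholds come from a comparison of marginal gains. A unit of budget reduces (2) by an amount of order $\tau_k^{-(2k+3)}$ when given to the predictors in $\mathscr B_k$. When given to a predictor in $\mathscr A_k$, it fits noise of order $1/n$, or $\log D/n$ for the best of $D$ candidates. Exact zeros occur when the first gain exceeds the second.

We have not treated a growing number of important predictors or components that shrink with $n$. Theorem 1(ii) covers every point that coordinate descent cannot improve, but does not bound the number of iterations. Tuning by the Bayesian information criterion and finite-sample performance also remain to be studied.

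## Appendix

The number $D$ and the law of $X$ may depend on $n$. The degree $M$, the kernel, the law of $\varepsilon$, the set $\mathscr B_0$, its component functions and the joint law of its predictors do not. The constants in the following conditions are uniform in $n$ and in the predictors.

**Condition A1.** The kernel $K$ is a Lipschitz probability density on the real line, supported in $[-1,1]$, with $K(0)>0$ and $K'$ of bounded variation.

**Condition A2.** The marginal densities $f_d$ are Lipschitz and bounded away from zero on $[0,1]$.

**Condition A3.** The bivariate densities are Lipschitz on $[0,1]^2$.

**Condition A4.** Each $m_d$ has $M+1$ continuous derivatives on $[0,1]$.

**Condition A5.** The error is independent of $X$, with mean zero, variance $\sigma^2>0$ and finite fourth moment. It is sub-Gaussian if $D$ is unbounded.

**Condition A6.** For some $c_0>0$ and all square-integrable $g_d$, $\mathrm{var}\{\sum_dg_d(X_d)\}\ge c_0\sum_d\mathrm{var}\{g_d(X_d)\}$.

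**Condition A7.** For some $C_0<\infty$ and all square-integrable $g_d$, $\mathrm{var}\{\sum_dg_d(X_d)\}\le C_0\sum_d\mathrm{var}\{g_d(X_d)\}$.

Conditions A1–A5 are slightly strengthened versions of those of Wu & Stefanski (2015). Sparse versions of Conditions A6 and A7 appear in Wahl (2014).

Fix $k$ and consider Step $k+1$ with the true sets as input. Write
$$N=\mathscr A_k,\quad B=\mathscr B_k,\quad T=N\cup B,\quad q=2k+2,\quad\tau=\tau_k,\quad R=R_k.$$
Let $U$ be the set of predictors involved, namely $T$ if $k=0$ and $\mathscr B_0$ otherwise. Let $\mathscr P$ be spanned by $\mathscr Z$ and the polynomials of degree at most $k$ in $X_d$ $(d\in N)$. Its dimension is bounded. Throughout, $\ell$ is a sequence such that
$$\tau\to\infty,\qquad\ell\to\infty,\qquad\log\#U\le\ell,\qquad\xi=\tau\{(\ell+\log\tau)/n\}^{1/2}\to0,$$
and $\zeta=(\ell/n)^{1/2}$. We consider vectors $\lambda\in[0,\tau]^T$ with $|\lambda|\le2\tau$.

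The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$, and $\|\cdot\|$ is the population $L^2$ norm. For $t\ge1$, put $|g|_t^2=\int_0^1(g^2+t^{-2}g'^2)$, which decreases in $t$. Positive constants $c,C$ may change from line to line. All $o(\cdot)$ bounds are uniform over the vectors, predictors and functions under consideration.

**Lemma A1.** *With probability tending to one, the following hold for all $d,j\in U$, all $s,t\in[1,\tau]$ and all $g,w\in H^1[0,1]$.*

(a) *The empirical and true distribution functions of $X_d$ differ by at most $\xi/\tau$.*

(b) $|\langle g(X_d),w(X_j)\rangle_n-E\{g(X_d)w(X_j)\}|\le C(\xi/\tau)(st)^{1/2}|g|_s|w|_t$. *In particular, $\|g\|_n\le C|g|_t$.*

(c) $|\langle\varepsilon,g(X_d)\rangle_n|\le C\{(t+\ell)/n\}^{1/2}|g|_t\le C\zeta t^{1/2}|g|_t$.

(d) *If $d\in\mathscr B_0$ or $g$ is constant, then $|\langle\varepsilon,g(X_d)\rangle_n|\le n^{-1/2}\min(C\tau^{1/2}|g|_\tau,\ \ell^{1/4}|g|_1)$.*

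*Proof.* Part (a) follows from the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. In (b) and (c) it suffices to take $s,t$ to be powers of two.

Since $\sup g^2\le2t|g|_t^2$, the form $(g,w)\mapsto g(X_{id})w(X_{ij})$ has Hilbert–Schmidt norm at most $2(st)^{1/2}$. Its centred sample average has expected norm at most $2(st/n)^{1/2}$. Changing one observation changes this norm by at most $4(st)^{1/2}/n$. By McDiarmid's inequality, for $x\ge1$ the norm is at most $C(stx/n)^{1/2}$ outside an event of probability $e^{-x}$. Taking $x=3(\ell+\log\tau)$ proves (b).

Condition on a design satisfying (b). Then $n\sup_{|g|_t\le1}\langle\varepsilon,g(X_d)\rangle_n^2=\varepsilon^{\rm T}\Sigma\varepsilon$, where $n\Sigma$ is the Gram matrix of the evaluation functionals. We have $\mathrm{tr}\,\Sigma\le2t$ and $\|\Sigma\|\le C$. This quadratic form therefore has mean and variance at most $Ct$, and the Chebyshev and Markov inequalities give (d).

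For bounded $\#U$, Chebyshev's inequality also gives (c), because the sum of $t/(t+\ell)^2$ over dyadic $t$ is $O(1/\ell)$. For sub-Gaussian errors with variance proxy $\sigma_0^2$, Hsu et al. (2012) show that
$$\varepsilon^{\rm T}\Sigma\varepsilon\le\sigma_0^2\{\mathrm{tr}\,\Sigma+2(x\,\mathrm{tr}\,\Sigma^2)^{1/2}+2x\|\Sigma\|\}$$
with probability at least $1-e^{-x}$. Take $x=2\ell+t$ and sum over $d$ and $t$. ∎

From now on we work on this event, with $n$ large. For a predictor $d$, put $\Lambda_d=\max(\lambda_d,1)$ and $h_d=1/\Lambda_d$; the subscript is dropped when clear. For functions $e(x,u)$ and $\tilde e(x,u)$, define
$$\bar e(u)=\int e(x,u)K_{\lambda_d}(x,u)\,dx,\qquad Q_d(e,\tilde e)=\frac1n\sum_i\int(e\tilde eK_{\lambda_d})(x,X_{id})\,dx,$$
$$V_d(e,\tilde e)=Q_d(e,\tilde e)-\langle\bar e,\bar{\tilde e}\rangle_n.$$
We write $Q_d(e)=Q_d(e,e)$, and similarly for other forms. The form $V_d$ is nonnegative and is unchanged when a function of $u$ alone is added to an argument. Let $Q_d^\circ$ be the population version of $Q_d$. Define $\dot e$ and $\dot Q_d$ like $\bar e$ and $Q_d$, with $K_{\lambda_d}$ replaced by $\dot K=\lambda_d\,\partial K_{\lambda_d}/\partial\lambda_d$. Finally, let
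$$e^\sharp(x)=\operatorname*{ess\,sup}_{u\in[0,1],\,|u-x|\le h}\{|e(x,u)|+h|\partial_ue(x,u)|\},\qquad[e]^2=\int_0^1e^\sharp(x)^2\,dx.$$

Let $e_d^\dagger(x,u)$ be the Taylor polynomial of degree $k$ of $m_d$ at $x$, evaluated at $u$, minus $m_d(u)$. Then $[e_d^\dagger]^2\le C\Lambda_d^{-q}$.

**Lemma A2.** *Let $\theta=\min(\lambda_d,1)$.*

(a) *We have $|\bar e|_\Lambda\le C[e]$, $|\dot e|_\Lambda\le C\theta[e]$, and*
$$|Q_d(e,\tilde e)|+|\dot Q_d(e,\tilde e)|+\xi^{-1}|(Q_d-Q_d^\circ)(e,\tilde e)|\le C[e][\tilde e].$$
*At an inverse bandwidth $\Lambda'\ge\Lambda$, the function $\bar e(x)-\bar e(u)$ has $[\cdot]$-norm at most $C(\Lambda/\Lambda')[e]$.*

(b) *If $e$ is a local polynomial, then $[e]^2\le CQ_d(e)$. If $d\in B$ and $e+m_d$ is a local polynomial, then $[e]^2+\Lambda^{-q}\le CQ_d(e)$.*

(c) *If $e$ is a local polynomial and $\bar e$ is orthogonal in $L^2(f_d)$ to the polynomials of degree at most $k$, then $\Lambda|\bar e|_\Lambda^2\le C\lambda_dQ_d(e)$.*

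*Parts* (b) *and* (c) *also hold for $Q_d^\circ$.*

*Proof.* (a) Let $J(u)$ be the denominator of $K_{\lambda_d}$. Then $J\asymp h$ and $|J'|\le C\theta$. Hence $K_{\lambda_d}\le C\Lambda$ and $|\partial_uK_{\lambda_d}|\le C\theta\Lambda^2$, and both vanish for $|u-x|>h$. Thus
$$|\bar e(u)|+h|\bar e'(u)|\le C\Lambda\int_{|x-u|\le h}e^\sharp(x)\,dx.$$
Young's convolution inequality gives the first and last assertions.

Put $G(y)=yK'(y)$ and $\dot J(u)=\int_0^1G\{\lambda_d(u-x)\}\,dx$. Then $|\dot J|\le C\theta h$, $|\dot J'|\le C\theta$, and
$$\dot K=G\{\lambda_d(u-x)\}/J-K\{\lambda_d(u-x)\}\dot J/J^2.$$
Each term has the form $w(u)H(u-x)$. Here $|w|+h|w'|\le C\Lambda$, and $H$ is supported in $[-h,h]$ with supremum and total variation at most $C\theta$. The derivative of $\int e(x,u)H(u-x)\,dx$ is dominated by the convolution of $e^\sharp$ with $\Lambda|H|+|dH|$, a measure of mass at most $C\theta$. Young's inequality now bounds $\dot e$.

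By Lemma A1(a), intervals of length $2h$ have empirical mass at most $Ch$. This bounds $Q_d$ and $\dot Q_d$. For fixed $x$, the function $e\tilde eK_{\lambda_d}$ has variation in $u$ at most $C\Lambda e^\sharp(x)\tilde e^\sharp(x)$. Integration by parts and Lemma A1(a) then bound $Q_d-Q_d^\circ$.

(b) By (a) it suffices to treat $Q_d^\circ$. Since $K_{\lambda_d}\ge c\Lambda$ for $|u-x|\le ch$, the first assertion follows from equivalence of norms on polynomials in $\Lambda(u-x)$.

For the second assertion,
$$Q_d^\circ(e)\ge ch^{-1}\int_0^1\min_p\int_{u\in[0,1],\,|u-x|\le ch}\{m_d(u)-p(u)\}^2\,du\,dx,$$
where $p$ has degree at most $k$. The double integral increases with $h$, and it is positive because $m_d$ is not such a polynomial. By Taylor's theorem it is asymptotic to a positive multiple of $h^{q+1}$ as $h\to0$. Hence $Q_d^\circ(e)\ge ch^q$ for all $h\le1$. Applying the first assertion to $e-e_d^\dagger$ gives $[e]^2\le CQ_d^\circ(e)+Ch^q\le CQ_d^\circ(e)$.

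(c) For $\lambda_d$ bounded away from zero, use (a) and (b). For small $\lambda_d$ we have $K_{\lambda_d}\ge1/2$ and $|K_{\lambda_d}-1|+|\partial_uK_{\lambda_d}|\le C\lambda_d$. Let $p(u)=\int e(x,u)\,dx$, a polynomial. Then $\bar e-p=\int e(K_{\lambda_d}-1)\,dx$, so $|\bar e-p|_1\le C\lambda_d[e]$. Removing the polynomial projection of $\bar e-p$ leaves $\bar e$, and this operation is bounded in $|\cdot|_1$. Now use (b). ∎

A *configuration* consists of $z\in\mathscr P$ and functions $e_d$ $(d\in T)$ such that each $e_d+m_d$ is a local polynomial. For $d\in N$, $e_d$ is then itself a local polynomial. By (3), $R(\lambda)-\|\varepsilon\|_n^2$ is the infimum over configurations of
$$L=-2\langle\varepsilon,v\rangle_n+\|v\|_n^2+\sum_{d\in T}V_d(e_d),\qquad v=z+\sum_{d\in T}\bar e_d(X_d).$$
An *increment* is a difference of configurations, so all its $e_d$ are local polynomials.

Moving terms into $z$ does not change $L$. We may thus *normalize* a configuration or increment so that $\bar e_d$ has mean zero for $d\in B$ and satisfies the orthogonality in Lemma A2(c) for $d\in N$. Put
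$$W=\|z\|^2+\sum_{d\in T}Q_d(e_d),\qquad b(\lambda)=\sum_{d\in B}\Lambda_d^{-q},\qquad\nu^2=\tau/n+\zeta^2|\lambda_N|.$$

**Lemma A3.** *Every normalized configuration or increment satisfies*
$$\|v\|_n^2+\sum_dV_d(e_d)\ge cW,\qquad|\langle\varepsilon,v\rangle_n|\le C\nu W^{1/2}.\tag{A1}$$
*If $\lambda_N=0$ or Condition* A7 *holds, it also satisfies $\|v\|_n^2\le CW$. The infimum of $L$ is attained, $R$ is Lipschitz in $\lambda$ for each $n$, and*
$$cb(\lambda)-C\nu^2\le R(\lambda)-\|\varepsilon\|_n^2\le C\{b(\lambda)+\tau/n\}.\tag{A2}$$
*At the minimizing configuration, $cb(\lambda)\le W\le C\{b(\lambda)+\nu^2\}$.*

*Proof.* Lemma A2 and the Cauchy–Schwarz inequality give
$$\sum_{d\in N}\Lambda_d^{1/2}|\bar e_d|_{\Lambda_d}\le C(|\lambda_N|W)^{1/2},\qquad\sum_{d\in B}|\bar e_d|_{\Lambda_d}\le CW^{1/2}.$$
By Condition A6, the univariate terms of $z$ have $|\cdot|_1$-norm at most $C\|z\|$. Lemma A1(c) and (d) now give the second inequality in (A1), while Lemma A1(b) gives
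$$\big|\|v\|_n^2-\|v\|^2\big|+\sum_d\big|\|\bar e_d\|_n^2-\|\bar e_d\|^2\big|\le C\xi W.\tag{A3}$$

Condition A6 and the normalization imply $\|v\|^2\ge c(\|z\|^2+\sum_d\|\bar e_d\|^2)$. With (A3), this proves the first inequality in (A1). The upper bound on $\|v\|_n$ follows likewise from Condition A7, or from the bounded number of nonzero terms when $\lambda_N=0$.

Thus $L\ge cW-C\nu^2$, and $W\ge cb(\lambda)$ by Lemma A2(b). Taking $z=0$, $e_d=e_d^\dagger$ on $B$ and $e_d=0$ on $N$ gives the upper bound in (A2), and hence that on $W$.

The minimum is attained because $L$ is a continuous coercive convex quadratic in the normalized coefficients. For fixed $n$, the minimizing coefficients are bounded in $L^2$ uniformly in $\lambda$. Since $K_t$ is Lipschitz in $t\in[0,\tau]$, $R$ is Lipschitz in $\lambda$. ∎

The residual $r=\varepsilon-v$ of the minimizer satisfies the normal equations
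$$\langle r,z\rangle_n=0,\qquad\langle r,\bar a(X_d)\rangle_n=V_d(e_d,a),\tag{A4}$$
for all $z\in\mathscr P$, all $d\in T$ and all local polynomials $a$.

Let $\lambda^0$ be $\lambda$ with $\lambda_N$ set to zero, and let $r^0$ be its residual. The minimizer at $\lambda^0$ has $e_d=0$ on $N$. Expanding around it and using (A4) gives
$$R(\lambda)-R(\lambda^0)=\min\Big\{-2\sum_{d\in N}\langle r^0,\bar a_d\rangle_n+\Big\|z+\sum_{d\in T}\bar a_d\Big\|_n^2+\sum_{d\in T}V_d(a_d)\Big\},\tag{A5}$$
where the minimum is over normalized increments $(z,a_d)$. The next lemma shows that little of the smoothing bias in $r^0$ can be fitted by a predictor in $N$.

**Lemma A4.** *Let $\Pi$ be the population projection onto $\mathscr P+\sum_{j\in B}L^2(X_j)$. Put $\omega^2=b(\lambda)+\tau/n$ and $h_B=\max_{j\in B}h_j$, with $h_B=0$ if $B$ is empty. For $d\in N$, $g=g(X_d)$ and $t\in[1,\tau]$,*
$$|\langle r^0,g\rangle_n-\langle\varepsilon,g-\Pi g\rangle_n|\le C\omega\{h_B+\xi(t/\tau)^{1/2}\}|g|_t.\tag{A6}$$
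*If $\tau^{q+1}/n\to0$ and $\lambda_j\ge c\tau$ for all $j\in B$, then*
$$|\langle r^0,g\rangle_n-\langle\varepsilon,g\rangle_n|\le o(\zeta+\tau^{-(q+1)/2})\,t^{1/2}|g|_t.\tag{A7}$$

*Proof.* By Condition A6 the space is closed, and $\Pi g=p+\sum_{j\in B}\psi_j(X_j)$ with $p\in\mathscr P$ and $\|p\|+\sum_j\|\psi_j\|\le C\|g\|$. Orthogonality gives
$$\psi_j(u)=E\Big(g-p-\sum_{i\ne j}\psi_i\ \Big|\ X_j=u\Big).$$
Each nonconstant term on the right depends on one predictor other than $X_j$. Conditions A2 and A3 therefore give $\sup|\psi_j|+\sup|\psi_j'|\le C\|g\|$.

With $v^0=\varepsilon-r^0$, the difference in (A6) is $-\langle v^0,g-\Pi g\rangle_n+\langle r^0,\Pi g\rangle_n$. The first term has population value zero. The boundedly many terms of $v^0$ have $|\cdot|_\tau$-norm at most $C\omega$. Hence Lemma A1(b) bounds the first term by $C\omega\xi(t/\tau)^{1/2}|g|_t$.

For the second term, $\langle r^0,p\rangle_n=0$. Put $e(x,u)=\psi_j(x)-\psi_j(u)$, so that $[e]\le Ch_j\|g\|$. Taking $a(x,u)=\psi_j(x)$ in (A4) yields
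$$\langle r^0,\psi_j\rangle_n=V_j(e_j,e)-\langle r^0,\bar e\rangle_n=O(\omega h_j\|g\|),$$
by Lemmas A1(d), A2(a) and A3. This proves (A6).

Under the additional assumptions, $\omega\le C\tau^{-q/2}$ and $h_B\le C/\tau$. Also $|\langle\varepsilon,\Pi g\rangle_n|\le C\ell^{-1/4}\zeta\|g\|$ by Lemma A1(d). This gives (A7). ∎

Let $\pi$ be the monic polynomial of degree $k+1$ orthogonal, with weight $K$, to all polynomials of lower degree. For $d\in B$, define
$$c_d=\frac{E\{m_d^{(k+1)}(X_d)^2\}}{\{(k+1)!\}^2}\int\pi^2K>0,\qquad\Gamma=q\Big(\sum_{d\in B}c_d^{1/(q+1)}\Big)^{q+1}.$$
Hölder's inequality gives
$$q\sum_{d\in B}c_d\lambda_d^{-q}\ge\Gamma|\lambda_B|^{-q},\tag{A8}$$
with equality when $\lambda_d\propto c_d^{1/(q+1)}$.

For $S\subseteq T$, multiply $\lambda_S$ by $\exp(s)$ and let $\dot L_S$ be the derivative of $L$ at $s=0$, holding the minimizing configuration fixed. This derivative exists by dominated convergence. Along such a path, $R-\|\varepsilon\|_n^2$ lies below that function of $s$ and touches it at $s=0$. Its derivative therefore equals $\dot L_S$ wherever it exists. Since $R$ is Lipschitz, changes in $R$ are obtained by integrating $\dot L_S$.

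**Lemma A5.** *Suppose that $\lambda_N=0$ or Condition* A7 *holds.*

(a) *For every $S$, $|\dot L_S|\le C\{b(\lambda)+\nu^2\}$.*

(b) *If $\tau^{q+1}/n\to0$ and $\lambda_d\ge c\tau$ for all $d\in B$, then each of $R(\lambda)-\|\varepsilon\|_n^2$ and $-\dot L_T/q$ equals*
$$\sum_{d\in B}c_d\lambda_d^{-q}+O(\nu\tau^{-q/2}+\nu^2)+o(\tau^{-q}).$$

*Proof.* Differentiation gives
$$\dot L_S=-2\Big\langle\varepsilon-v,\sum_{d\in S}\dot e_d\Big\rangle_n+\sum_{d\in S}\{\dot Q_d(e_d)-2\langle\bar e_d,\dot e_d\rangle_n\}.\tag{A9}$$
By (A4), we may centre each $\dot e_d$ in the first term; call the resulting sum $\dot v$. Lemma A2 gives $\Lambda_d|\dot e_d|_{\Lambda_d}^2\le C\lambda_dQ_d(e_d)$. The argument of Lemma A3 then gives $\|\dot v\|_n\le CW^{1/2}$ and $|\langle\varepsilon,\dot v\rangle_n|\le C\nu W^{1/2}$. The second sum in (A9) is $O(W)$, which proves (a).

For (b), put $y=\lambda_d(u-x)$ and $\gamma_d=m_d^{(k+1)}/(k+1)!$. Consider the configuration with $z=0$, $e_d^*=0$ on $N$, and, on $B$,
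$$e_d^*=e_d^\dagger+h^{k+1}\gamma_d(x)\{y^{k+1}-\pi(y)\}=-h^{k+1}\gamma_d(x)\pi(y)+o(h^{k+1}).$$
The expansion is uniform for $|y|\le1$, and $[e_d^*]\le Ch^{k+1}$.

For $u\in(h,1-h)$ we have $K_{\lambda_d}=\lambda_dK(y)$ and $\dot K=\lambda_d\{yK(y)\}'$. The boundary strips have Lebesgue and empirical measure $O(h)$. Moreover,
$$\int\pi K=0,\qquad\int\pi^2(yK)'=-2\int y\pi'\pi K=-q\int\pi^2K.$$
Uniform continuity of $\gamma_d$ and Lemma A1(a) therefore give
$$\|\bar e_d^*\|_n^2=o(h^q),\qquad Q_d(e_d^*)=\{c_d+o(1)\}h^q,\qquad\dot Q_d(e_d^*)=-\{qc_d+o(1)\}h^q.$$

We also have $Q_d(e_d^*,a)=o(h^{k+1})[a]$ for every local polynomial $a$. To see this, replace $Q_d$ by $Q_d^\circ$ using Lemma A2(a), and then replace $f_d(u)$ by $f_d(x)$. For $x\in[2h,1-2h]$, the leading integral in $u$ vanishes by orthogonality of $\pi$. The other values of $x$ contribute $O(h^{k+3/2})[a]$. The same bound follows for $V_d(e_d^*,a)$.

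Add to this configuration a normalized increment, and denote the increment's value of $W$ by $W'$. By these estimates and Lemma A3, $L$ changes by at least
$$cW'-\{C\nu+o(\tau^{-q/2})\}W'^{1/2}.$$
The optimal increment thus has $W'\le C\nu^2+o(\tau^{-q})$, and lowers $L$ by at most the same order. This proves the assertion about $R$.

At the minimizer it follows that $\|v\|_n^2+\sum_d\|\bar e_d\|_n^2\le C\nu^2+o(\tau^{-q})$, while $\sum_d[e_d]^2\le C(\tau^{-q}+\nu^2)$. Substituting into (A9) shows that $\dot L_T$ differs from $\sum_{d\in B}\dot Q_d(e_d^*)$ by the stated error. ∎

### Proof of Proposition 1

Put $\gamma=1/10$ and $\psi=\phi_1+\phi_3$, and let $(\cdot,\cdot)$ be the Lebesgue inner product. The marginals are uniform. The joint density lies between $0.24$ and $1.76$, so Conditions A6 and A7 hold. Apply Lemma A1 with $\tau=\tau_1$ and $\ell=\log\tau$.

Let $S_1$ and $S_2$ be the ordinary local linear smoothers at inverse bandwidths $\lambda_1=\tau-t$ and $\lambda_2=t$, each followed by subtraction of the Lebesgue mean. All estimates below are uniform for $t$ in a small fixed interval $[0,t_1]$. The centred errors $\delta_d$ of the classical backfitting estimates satisfy
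$$\delta_1=S_1m_1-m_1+S_1(\varepsilon-\delta_2),\qquad\delta_2=S_2(\varepsilon-\delta_1).\tag{A10}$$

Before centring, $S_1y(x)=\sum_{j=0}^1w_j(x)\langle y,\lambda_1G_j\{\lambda_1(X_1-x)\}\rangle_n$, where $G_j(s)=s^jK(s)$. Lemma A1(a), applied to the local moment matrix, gives $|w_j|+\tau^{-1}|w_j'|\le C$. Since $G_j'$ has bounded variation, $L^2$ duality and Young's inequality give
$$|S_1y|_\tau\le C\sup_{|g|_\tau\le1}|\langle y,g(X_1)\rangle_n|.$$
Now $E(\delta_2\mid X_1)=\gamma(\psi,\delta_2)\phi_1$ is linear, so $S_1$ reproduces it. Lemma A1(b) then gives
$$|S_1\delta_2-\gamma(\psi,\delta_2)\phi_1|_\tau=o(1)|\delta_2|_1.$$

For $S_2$, the kernel weights are proportional to $1-t^2(u-x)^2$. Thus $S_2y$ is a linear combination of $\langle y,X_2^j\rangle_n$ $(j=0,\dots,3)$. Its coefficient functions converge in $C^1$ to those of the population smoother $S^t$. Lemma A1(b) gives
$$|S_2\delta_1-\gamma(\phi_1,\delta_1)S^t\psi|_1=o(1)|\delta_1|_\tau.$$

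By Lemma A1(d) and $\tau^5/n\to0$, we have $|S_1\varepsilon|_\tau+|S_2\varepsilon|_1=o(\tau^{-2})$. Taylor expansion, Lemma A1(a) and $\int s^2K(s)\,ds=1/5$ give
$$|S_1m_1-m_1|_\tau=O(\tau^{-2}),\qquad\|S_1m_1-m_1-\tau^{-2}\phi_1/10\|=o(\tau^{-2}).$$

Put $A_t=(\psi,S^t\psi)$, which is near one. In the norm $|\delta_1|_\tau+|\delta_2|_1$, the operator in (A10) is an $o(1)$ perturbation of the identity plus a rank-two operator. The latter sum has bounded inverse because $\gamma^2A_t$ is bounded away from one. Hence (A10) has a unique solution, of norm $O(\tau^{-2})$. The backfitting iteration converges to it because $|\gamma^2A_t|<1$. In $L^2$,
$$10\tau^2\delta_1\to\frac{\phi_1}{1-\gamma^2A_t},\qquad10\tau^2\delta_2\to-\frac{\gamma S^t\psi}{1-\gamma^2A_t}.$$
By Lemma A1(b) and (d), the mean squared residual is the empirical variance of $\varepsilon$ plus $\tau^{-4}\{\Phi(t)/100+o(1)\}$, where
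$$\Phi(t)=\frac{1-2\gamma^2A_t+\gamma^2\|S^t\psi\|^2}{(1-\gamma^2A_t)^2}.$$

We have $S^t\phi_1=\phi_1$. Expanding the weighted least squares fit in $t$ gives, up to centring,
$$S^t\phi_3(x)=-t^2\int_0^1\{1+\phi_1(x)\phi_1(u)\}(u-x)^2\phi_3(u)\,du+O(t^4)=-c't^2\phi_1(x)+O(t^4),$$
where $c'=\int u^2\phi_1\phi_3>0$. Consequently
$$\Phi(t)=\frac{1-\gamma^2+O(t^4)}{\{1-\gamma^2+\gamma^2c't^2+O(t^4)\}^2}.$$
Thus $\Phi(t_1)<\Phi(0)$ if $t_1$ is small. By continuity there is $t_0>0$ with $\min_{t\le t_0}\Phi(t)>\Phi(t_1)$. No minimizer can then have $\hat\lambda_2\le t_0$, whereas (6) requires $\hat\lambda_2=0$. ∎

### Proof of Theorem 1

By induction on $k$, it suffices to treat one step with the true sets as input. Take $c_*\le1$ and $\ell=\max\{\log\#U,(n/\tau^{q+1})^{1/2}\}$. Then $\xi\to0$, and for large $n$ we have $\tau^{q+1}\zeta^2\le c_*$ and $\nu^2\le C\tau^{-q}$.

If $\lambda_j\ge c\tau$ on $B$, then (A7) and Lemmas A1(c) and A2(c) give, for normalized increments,
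$$|\langle r^0,\bar a_d\rangle_n|\le C\chi\{\lambda_dQ_d(a_d)\}^{1/2}\quad(d\in N),\qquad\chi^2=\zeta^2+o(\tau^{-q-1}).$$
Insert this and (A1) into (A5), whose minimum is nonpositive. The minimizer at $\lambda$ then satisfies
$$R(\lambda)\ge R(\lambda^0)-C\chi^2|\lambda_N|,\qquad\sum_{d\in N}Q_d(e_d)\le C\chi^2|\lambda_N|.\tag{A11}$$

(i) A global minimizer $\lambda$ exists by continuity. Compare it, using (A2), with the equal division of $\tau$ over $B$. This gives $b(\lambda)\le C\tau^{-q}$, so $\lambda_j\ge c\tau$ on $B$.

Let $\tilde\lambda=\tau\lambda^0/|\lambda^0|$. Integrating Lemma A5(b) along the ray from $\lambda^0$ to $\tilde\lambda$, and using (A8), gives
$$R(\tilde\lambda)\le R(\lambda^0)-\{\Gamma-o(1)\}\tau^{-q-1}|\lambda_N|.\tag{A12}$$
By (A11),
$$R(\tilde\lambda)-R(\lambda)\le-\{\Gamma-Cc_*-o(1)\}\tau^{-q-1}|\lambda_N|.$$
For small $c_*$, minimality forces $\lambda_N=0$.

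(ii) Let $\lambda$ be a coordinatewise minimizer. We first show that its minimizing configuration has $W\le A\tau^{-q}$ for a sufficiently large constant $A$. Suppose otherwise, and put $\Delta_d=V_d(e_d)-\langle r,\bar e_d\rangle_n$. By (A4), $\Delta_d=0$ on $N$. Hence, by (A1),
$$\sum_{j\in B}\Delta_j=\|v\|_n^2+\sum_{d\in T}V_d(e_d)-\langle\varepsilon,v\rangle_n\ge cW.$$
Choose $j\in B$ with $\Delta_j\ge sW$, where $s\in(0,1/2]$ is a constant independent of $A$. Another use of (A4) gives
$$\Delta_j=V_j(e_j,e_j^\dagger)-\langle r,\bar e_j^\dagger\rangle_n\le CW^{1/2}\Lambda_j^{-q/2}.$$
Therefore $\Lambda_j\le CA^{-1/q}\tau$.

Fix $\eta\in(0,1/2)$. Raise $\lambda_j$ to $\eta\tau$, and replace $e_j$ by
$$e_j^\dagger(x,u)+(1-s)\bar e_j(x)=(1-s)\bar e_j(u)+e(x,u),$$
where $\bar e_j$ is computed at the old bandwidth and the equation defines $e$. By Lemma A2(a), at the new bandwidth
$$[e]\le C(\eta\tau)^{-q/2}+C\Lambda_j(\eta\tau)^{-1}W^{1/2}\le C_\eta A^{-1/q}W^{1/2}.$$
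The change in $L$ is therefore at most
$$2s\langle r,\bar e_j\rangle_n+s^2\|\bar e_j\|_n^2-V_j(e_j)+C_\eta A^{-1/q}W\le(-s^2+C_\eta A^{-1/q})W.$$
Here we used $2s\langle r,\bar e_j\rangle_n-V_j(e_j)\le-2s\Delta_j$.

Restore the budget by multiplying the other coordinates by a common factor in $[1-\eta,1]$. By Lemmas A3 and A5(a), this costs at most $C\eta W$. Taking $\eta$ small and then $A$ large produces an update that lowers $R$, a contradiction. Thus $W\le A\tau^{-q}$, and Lemma A3 gives $\lambda_j\ge c\tau$ on $B$.

Suppose now that $\lambda_N\ne0$. By (A11), some $d\in N$ has $\lambda_d>0$ and $Q_d(e_d)\le C\chi^2\lambda_d$. By (A4), setting $e_d=0$ and $\lambda_d=0$ increases $L$ by exactly $Q_d(e_d)$.

Next multiply the other coordinates by $\tau/(\tau-\lambda_d)$, whose logarithm is at least $\lambda_d/\tau$. Along this path $\nu^2\le\{c_*+o(1)\}\tau^{-q}$. For small $c_*$, Lemma A5(b) and (A8) therefore give $\dot L_T\le-\Gamma\tau^{-q}/2$. The whole update changes $R$ by at most
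$$\{Cc_*+o(1)-\Gamma/2\}\tau^{-q-1}\lambda_d<0.$$
This is again a contradiction, so $\lambda_N=0$. ∎

### Proof of Theorem 2

Suppose that a global minimizer $\lambda$ has $\lambda_N=0$. For fixed $t>0$, let $\lambda'=(1-t/\tau)\lambda$, and let $r'$ be its residual. Give the released budget $t$ to a predictor $d\in N$. Using multiples of one normalized local polynomial $a$ in (A5) shows that minimality of $\lambda$ requires
$$\langle r',\bar a(X_d)\rangle_n^2/Q_d(a)\le R(\lambda')-R(\lambda).\tag{A13}$$
When $k=0$, such a $\lambda$ remains a minimizer after noise predictors are discarded. We may therefore discard them when proving failure.

(i) Choose $d\in N$, discarding the other noise predictors if $k=0$, and take $\ell=\log\tau$. Then $\xi\to0$. By (A2),
$$b(\lambda)\le C(\tau^{-q}+\tau/n)\le C\tau/n.$$
Lemma A5(a) thus bounds the right side of (A13) by $Ct/n$. Also $h_B\le C(\tau/n)^{1/q}=o(\tau^{-1/2})$ at $\lambda'$, since $\tau^{k+2}=o(n)$.

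Take $a(x,u)=x^{k+1}-p(u)$, with the polynomial $p$ chosen to normalize $a$, and put $g=\bar a$. The kernel average of $x^{k+1}$ is within $(k+1)/t$ of $u^{k+1}$. For a sufficiently large fixed $t$, therefore, $\|g\|\ge c$ and $Q_d(a)\le C$. Condition A6 gives $\|g-\Pi g\|\ge c$. By (A6),
$$n^{1/2}\langle r',g\rangle_n=n^{1/2}\langle\varepsilon,g-\Pi g\rangle_n+o(1).$$
The function $g-\Pi g$ is nonrandom and uniformly bounded. By the Lindeberg theorem, the right side exceeds any given constant with probability bounded away from zero. Hence (A13) fails with such probability.

(ii) Here $k=0$, $q=2$ and $\theta^*=\Gamma/(2\sigma^2\kappa^*)$. The quantity $\kappa(t)$ is the supremum of $\|\bar a\|^2/Q_d^\circ(a)$ over normalized $a$ at inverse bandwidth $t$. Lemma A2(c) gives $\kappa^*<\infty$, and the choice of $a$ in (i) gives $\kappa^*>0$. Take $\ell=\log D$.

*Below the threshold.* We first show that, for each fixed $\eta>0$, with probability tending to one,
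$$|\langle\varepsilon,g(X_d)\rangle_n|\le2^{1/2}\sigma\zeta\|g\|_n+\eta\zeta t^{1/2}|g|_t\tag{A14}$$
for all $d$, $g$ and $t\in[1,\tau]$. Lemma A1(c) gives this for $t\ge t_1$, if the constant $t_1$ is large enough.

For smaller $t$, consider the supremum of $\langle\varepsilon,g(X_d)\rangle_n$ over $2^{1/2}\sigma\|g\|_n+\eta|g|_{t_1}\le1$. Given the design, its mean is $O(n^{-1/2})$. Since $\|g\|_n\le C|g|_{t_1}$, each variable in the supremum has variance at most $(1-\eta')/(2n)$, for some fixed $\eta'>0$. By Gaussian concentration, the supremum exceeds $\zeta$ with probability $o(1/D)$. Since $|g|_{t_1}\le|g|_t$ for $t\le t_1$, a union bound proves (A14).

As in the proof of Theorem 1(i), a global minimizer has $\lambda_j\ge c\tau$ on $B$. For normalized increments, Lemmas A1(b) and A2 give $\|\bar a_d\|_n^2\le\{\kappa^*+o(1)\}\lambda_dQ_d(a_d)$ on $N$. Hence (A7) and (A14) imply
$$|\langle r^0,\bar a_d\rangle_n|\le\big[\{(2\sigma^2\kappa^*)^{1/2}+C\eta\}\zeta+o(\tau^{-3/2})\big]\{\lambda_dQ_d(a_d)\}^{1/2}.$$
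By pairwise independence, Condition A6 and (A3), the quadratic terms in (A5) total at least $\{1-o(1)\}\sum_{d\in N}Q_d(a_d)$. Therefore
$$R(\lambda)\ge R(\lambda^0)-\{(2\sigma^2\kappa^*+C\eta)\zeta^2+o(\tau^{-3})\}|\lambda_N|.$$
For small $\eta$, comparison with (A12) forces $\lambda_N=0$.

*Above the threshold.* Discard noise predictors so that $\tau^3\zeta^2$ tends to a finite limit greater than $\theta^*$. The remaining $D$ still diverges because $n/\tau^3\to\infty$, and $\xi\to0$.

If a minimizer has $\lambda_N=0$, then $\lambda_j\ge c\tau$ on $B$ by (A2). Lemma A5(b) and comparison with the equality case of (A8) give $2\sum_{j\in B}c_j\lambda_j^{-2}=\{\Gamma+o(1)\}\tau^{-2}$. By Lemma A5(b) again, the right side of (A13) is $\{\Gamma+o(1)\}t\tau^{-3}$.

Choose a fixed $t$ and a normalized $a$ such that $Q_d^\circ(a)=1$ and $g=\bar a$ satisfies $\|g\|^2\ge(\kappa^*-\eta)t$. Uniformly in $d\in N$, $Q_d(a)=1+o(1)$. Given the design, the variables $\langle\varepsilon,g(X_d)\rangle_n$ are normal. By Lemma A1(b), their variances are $\sigma^2\{\|g\|^2+o(1)\}/n$ and their correlations are uniformly $o(1)$. Slepian's inequality, applied with an equicorrelated normal vector, shows that their maximum is at least $\{2^{1/2}-o(1)\}\sigma\|g\|\zeta$ with probability tending to one.

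By (A7), the largest left side in (A13) is then at least $\{2\sigma^2(\kappa^*-\eta)-o(1)\}t\zeta^2$. For small $\eta$ this exceeds the right side. ∎

### Proof of Theorem 3

Put $\tau=\rho^{-1/(q+1)}$ and choose $\ell$ as in the proof of Theorem 1. Then $\tau^{q+1}\zeta^2\to0$, so $\chi^2=o(\rho)$. The penalty is at most $\rho\tau=\tau^{-q}$.

Suppose first that $B\ne\emptyset$. By (A2), a global minimizer again has $\lambda_j\ge c\tau$ on $B$. By (A11), replacing $\lambda$ by $\lambda^0$ changes the objective by at most $\{o(\rho)-\rho\}|\lambda_N|$. Hence $\lambda_N=0$.

For a coordinatewise minimizer, apply the two updates in the proof of Theorem 1(ii), scaling the unused budget together with the other coordinates. The first update increases the penalty by at most $\tau^{-q}<W/A$, which is absorbed by taking $A$ large. The second does not increase the penalty. Both contradictions therefore persist.

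If $B=\emptyset$, then (A11) holds for every feasible $\lambda$, with $\lambda^0=0$. Every nonzero $\lambda$ thus has a larger objective than zero. A single update of the unused budget reaches zero, so zero is the only global or coordinatewise minimizer. Induction on $k$ completes the proof. ∎
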